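# On the Sections of the Basic Multifunction in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution sets of a linear fractional vector optimization problem are images of its basic multifunction. Hoa, Phuong, and Yen (2005) found that this multifunction may fail to be upper semicontinuous and may carry a line segment onto a disconnected set. We determine, up to a linear mapping of the values, all its restrictions to polytopes of weights, the numbers of criteria and variables being unrestricted. They are exactly the multifunctions given on finitely many semialgebraic pieces by linear inequalities with polynomial coefficients. Bounded feasible sets yield exactly those which also have nonempty compact values and are upper Lipschitz at every point. For bounded feasible sets and $m\geqslant2$ criteria, the single-valued maps so obtained along a line segment are exactly the continuous piecewise rational maps of degree at most $m-1$. We also decide when the domain splits into countably many sets on which the basic multifunction is upper semicontinuous. In that case $m$ sets suffice, and this number is sharp.

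## 1. Introduction

In a *linear fractional vector optimization problem* (LFVO problem), several ratios of affine functions are minimized simultaneously over a polyhedral convex set.

Starting from the optimality conditions of Malivert [14], Yen and Phuong [21] attached a monotone affine variational inequality to each vector of weights $\lambda$. Its solution set $F(\lambda)$ defines the *basic multifunction*, whose image is the weakly efficient solution set. The same scheme applies to monotone affine vector variational inequalities [22].

Hoa, Phuong, and Yen [10] studied the domain, the image, and the continuity of $F$. By an example with an unbounded feasible set, they disproved two conjectures: that $F$ is upper semicontinuous, and that it maps each line segment in its domain onto a set connected by line segments. They then suggested that, for $m$ criteria, the domain might split into at most $m$ pieces on which $F$ behaves well.

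Later work has concentrated on the components of the solution sets. These are finite in number [11], and they are unbounded when there are several of them (see [9, 22]). Hieu [7] constructed skew-symmetric bicriteria variational inequalities whose solution sets have many curved components, and observed that his unconstrained examples do not come from bicriteria LFVO problems. Images of line segments of weights are also the main tool in his recent connectedness theorem for convex polynomial problems [8]. None of these results says which behavior of $F$ is possible.

This paper answers that question for restrictions of $F$ to polytopes of weights, up to a linear mapping of the values. Two constraints follow from classical facts. Solutions depend on the data in a piecewise rational way, as in the Shapley–Snow formulae for matrix games [17]. If the feasible set is bounded, then $F$ has nonempty compact values and, by Robinson's theorem [16], is upper Lipschitz. We prove that there are no other constraints when the numbers of criteria and variables are free. For single-valued maps on a line segment and bounded feasible sets, we also find the exact number of criteria required.

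The closest results known to us concern other models. Every continuous piecewise affine map is a linear image of the solution of a parametric linear program with a fixed constraint matrix [6, 15]. Compact semialgebraic sets can be obtained as projections of sets of Nash equilibria of games with many players [13, 19]. The first setting produces no curved pieces, and the second has no monotonicity. Our main step, Lemma 4.1, uses the upper Lipschitz property to replace a piecewise description by one linear system with continuous coefficients of a special form.

Sec. 2 collects definitions and known facts. Secs. 3 and 4 treat arbitrary and bounded feasible sets, respectively. Sec. 5 is devoted to line segments, and Sec. 6 to decompositions of the domain. Sec. 7 discusses the limits of the results.

We use the following terminology. A multifunction $G$ is *upper semicontinuous* (usc) at $s^0$ if every open set containing $G(s^0)$ contains $G(s)$ for all $s$ near $s^0$. It is *upper Lipschitz* at $s^0$ if, for some $\ell\geqslant0$ and all $s$ near $s^0$,
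$$G(s)\subset G(s^0)+\ell\|s-s^0\|B,$$
where $B$ is the closed unit ball. The constant $\ell$ may depend on $s^0$. We put $\operatorname{dom}G=\{s:G(s)\neq\emptyset\}$ and $G(Z)=\bigcup_{s\in Z}G(s)$, and write $\operatorname{co}$ for the convex hull. A set is *connected by line segments* if any two of its points are joined by a polygonal path inside it. Intervals may be open, closed, half-open, or single points.

## 2. Preliminaries

Let $D=\{x\in\mathbb R^n:Cx\leqslant d\}$ be nonempty. Let $a_i,b_i$ $(i=1,\dots,m)$ be affine functions with $b_i>0$ on $D$. Consider the problem
$$\text{(P)}\qquad \text{Minimize }\ \Big(\frac{a_1(x)}{b_1(x)},\dots,\frac{a_m(x)}{b_m(x)}\Big)\ \text{ subject to } x\in D.$$
Let $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$, with relative interior $\operatorname{ri}\Lambda$, and put
$$\omega_\lambda(x,x')=\sum_{i=1}^m\lambda_i\big(b_i(x)a_i(x')-a_i(x)b_i(x')\big).$$
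Then $\omega_\lambda(x,x')=-\omega_\lambda(x',x)=\langle M(\lambda)x+q(\lambda),x'-x\rangle$, where the skew-symmetric matrix $M(\lambda)$ and the vector $q(\lambda)$ are linear in $\lambda$.

**Definition 2.1** (see [10]). *The basic multifunction of* (P) *is given by*
$$F(\lambda)=\{x\in D:\omega_\lambda(x,x')\geqslant0\ \text{ for all }x'\in D\},\qquad\lambda\in\Lambda.$$

The efficient and weakly efficient solution sets are $E(\mathrm P)=F(\operatorname{ri}\Lambda)$ and $E^w(\mathrm P)=F(\Lambda)$; see [14, 21]. The graph of $F$ is closed and semialgebraic.

From now on, $S\subset\mathbb R^k$ is a nonempty polytope and $G:S\to2^{\mathbb R^p}$ is a multifunction.

**Definition 2.2.** *A section of $F$ is a composition $F\circ\iota$, where $\iota:S\to\operatorname{ri}\Lambda$ is affine and injective. A realization of $G$ consists of a problem* (P), *a section, and a linear map $\pi:\mathbb R^n\to\mathbb R^p$ such that*
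$$G(s)=\pi\big(F(\iota(s))\big)\quad\text{for all }s\in S.$$
*The realization is bounded if $D$ is bounded.*

**Definition 2.3.** *We call $G$ piecewise rational if $S$ is a finite union of semialgebraic sets $Z$ such that*
$$G(s)=\{y\in\mathbb R^p:A_Z(s)y\leqslant c_Z(s)\}\quad\text{for }s\in Z,\tag{2.1}$$
*where the matrix $A_Z$ and the vector $c_Z$ have polynomial entries.*

Empty values are allowed, and no continuity is required. By Cramer's rule, a single-valued map is piecewise rational exactly when it is a quotient of polynomials on each of finitely many semialgebraic pieces.

Let $\operatorname{Sol}(M,q,D)$ be the set of $x\in D$ satisfying $\langle Mx+q,x'-x\rangle\geqslant0$ for all $x'\in D$.

**Theorem 2.1** (see [12] for (i) and (ii), and [16] for (iii)).

(i) *$x\in\operatorname{Sol}(M,q,D)$ if and only if $Cx\leqslant d$ and some $\mu\geqslant0$ satisfies $Mx+q+C^T\mu=0$ and $\mu^T(Cx-d)=0$.*

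(ii) *The set $\operatorname{Sol}(M,q,D)$ is closed. It is convex if $x\mapsto Mx+q$ is monotone on $D$, and nonempty if $D$ is bounded.*

(iii) *For fixed $M$ and $D$, the multifunction $q\mapsto\operatorname{Sol}(M,q,D)$ is upper Lipschitz at every point.*

**Theorem 2.2** (see [18]). *For every real skew-symmetric matrix $\Omega$ there is $\xi\geqslant0$ such that $\Omega\xi\geqslant0$ and all coordinates of $\xi+\Omega\xi$ are positive.*

We use freely that first-order formulae in semialgebraic data define semialgebraic sets, and that a semialgebraic subset of $\mathbb R$ is a finite union of intervals. The following facts can be found in [2, Secs. 2.6–2.8 and 3.3] and [5, Chaps. 3, 4, and 6].

(S1) Given a semialgebraic function on $X$, every finite semialgebraic partition of $X$ has a finite semialgebraic refinement with two properties. The restriction of the function to each member is continuous, and the closure of a member meets no other member of the same or higher dimension.

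(S2) A closed semialgebraic set is a finite union of sets defined by finitely many nonstrict polynomial inequalities.

(S3) A semialgebraic function on $[1,\infty)$ is bounded by a power of its argument for large arguments.

(S4) The Zariski closure $X\subset\mathbb R^k$ of a semialgebraic set of dimension $e$ has dimension $e$. Near each of its points outside a semialgebraic subset of smaller dimension, $X$ is the zero set of $k-e$ polynomials which vanish on $X$ and have independent gradients at that point.

(S5) A semialgebraic equivalence relation has a semialgebraic set of representatives. A countable semialgebraic set is finite.

**Lemma 2.1.** *If $G$ is piecewise rational and $\pi$ is linear, then $s\mapsto\pi(G(s))$ is piecewise rational.*

*Proof.* Append the equations $y'=\pi y$ to (2.1) and eliminate the coordinates of $y$ by the Fourier–Motzkin method. Before each step, subdivide the pieces according to the signs of the coefficients of the variable to be eliminated. On each new piece, the step uses only sums and products of coefficients. ∎

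## 3. Sections of the Basic Multifunction

For arbitrary feasible sets the description is as follows.

**Theorem 3.1.** *The following properties of $G$ are equivalent:*

(a) *$G$ has a realization.*

(b) *There are a nonempty polyhedral convex set $D$, a linear map $\pi$, and data $M(s),q(s)$ with polynomial entries such that, for every $s\in S$, the operator $x\mapsto M(s)x+q(s)$ is monotone on $D$ and $G(s)=\pi(\operatorname{Sol}(M(s),q(s),D))$.*

(c) *$G$ is piecewise rational.*

Property (b) covers compositions of $F$ with arbitrary affine maps $S\to\Lambda$. Thus nothing is lost by the restrictions on $\iota$ in Definition 2.2.

The proof rests on two lemmas. A *lattice polynomial* is a function obtained from polynomials by finitely many sums, products, and absolute values.

We call $\varphi:S\to\mathbb R$ *admissible* if there is a finite system of homogeneous linear inequalities in two real variables $u,u'$ and a vector $z$, with coefficients affine in $s$, which is solvable in $z$ exactly when $u'=\varphi(s)u$. We call $\varphi$ *boundedly admissible* if, in addition, $\varphi$ is bounded and one can choose $\|z\|\leqslant\kappa|u|$, with $\kappa$ independent of $s$ and $u$.

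**Lemma 3.1.** *Sums and products of admissible functions are admissible. Every lattice polynomial is boundedly admissible. The characteristic function $1_Z$ of every semialgebraic set $Z\subset S$ is admissible.*

*Proof.* Affine functions are boundedly admissible. For a sum, use the relations $u_1=\varphi u$, $u_2=\psi u$, $u'=u_1+u_2$. For a product, use $u_1=\psi u$, $u'=\varphi u_1$. Each relation stands for a copy of the corresponding system with its own auxiliary variables.

For $u\geqslant0$, the equality $u'=|\varphi|u$ holds exactly when there are $u_1,u_2\geqslant0$ with
$$u_1+u_2=u,\qquad u'=\varphi\,(u_1-u_2),\qquad u'\geqslant\varphi u,\qquad u'\geqslant-\varphi u.$$
Indeed, the two equations give $u'\leqslant|\varphi|u$, and the two inequalities give the reverse estimate. Conversely, one of the choices $(u_1,u_2)=(u,0)$ and $(0,u)$ works. A general $u$ is written as a difference of two nonnegative variables. All these constructions preserve bounded admissibility, which proves the first two assertions.

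For an admissible $\varphi$, the system
$$u'=u-\varphi z,\qquad \varphi u'=0$$
means $u'=u$ if $\varphi(s)=0$. Otherwise it is solvable in $z$ exactly when $u'=0$. So the characteristic function of $\{\varphi=0\}$ is admissible. Taking $\varphi=\psi+|\psi|$ with a polynomial $\psi$, we obtain the sets $\{\psi\leqslant0\}$. Complements and intersections correspond to $1-1_Z$ and to products. ∎

**Lemma 3.2.** *Suppose that $G(s)=\{y:A(s)y\leqslant c(s)\}$ for all $s\in S$, where the entries of $A$ and $c$ are admissible. Then $G$ has a realization. If the entries are boundedly admissible, all values of $G$ are nonempty, and $G(S)$ is bounded, then $G$ has a bounded realization.*

*Proof.* Introduce a variable $u$ constrained by $u=1$. Introduce also variables for the products $A_{ij}(s)y_j$ and $c_i(s)u$, together with the systems defining them. Now write each variable as a difference of two variables not smaller than $1$. We obtain
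$$G(s)=\Big\{\pi w:\ w\in W,\ \ \sum_{j=0}^Nw_jH_j(s)\leqslant0\Big\},\tag{3.1}$$
where $W=[1,\infty)^N$, $w_0=1$, the map $\pi$ is linear, and the maps $H_j:\mathbb R^k\to\mathbb R^r$ are affine. Put $V=\mathbb R^r_+$.

Under the additional assumptions, all auxiliary variables can be chosen in a fixed bounded set. Then (3.1) also holds with $W=[1,R]^N$ for a large $R$. In this case we use that $W$ and put $V=[0,1]^r$.

Choose a simplex with vertices $s^0,\dots,s^k$ whose interior contains $S$. Let $\theta_0(s),\dots,\theta_k(s)$ be the barycentric coordinates. On $D=W\times V$ consider the following criteria and weights:
$$f_{\nu j}(w,v)=-\frac{v^TH_j(s^\nu)}{w_j},\qquad \iota_{\nu j}(s)=\frac{\theta_\nu(s)}{N+1}\qquad(0\leqslant\nu\leqslant k,\ 0\leqslant j\leqslant N).$$
The map $\iota:S\to\operatorname{ri}\Lambda$ is affine and injective. With the usual Lagrangian $\Phi_s(w,v)=v^T\sum_jw_jH_j(s)$, we have
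$$(N+1)\,\omega_{\iota(s)}\big((w,v),(w',v')\big)=\Phi_s(w',v)-\Phi_s(w,v').$$

If $w$ satisfies the system in (3.1), this shows that $(w,0)\in F(\iota(s))$.

Conversely, let $(w,v)\in F(\iota(s))$, so that $\Phi_s(w,v')\leqslant\Phi_s(w',v)$ for all $(w',v')\in D$. If $V=\mathbb R^r_+$, the linear function $\Phi_s(w,\cdot)$ is bounded above on $V$, so $w$ satisfies the system. In the bounded case, choose a point $w'$ satisfying the system, which exists since $G(s)\neq\emptyset$. Then $\Phi_s(w,v')\leqslant0$ for all $v'\in[0,1]^r$, with the same conclusion.

Thus $(w,v)\mapsto\pi w$ maps $F(\iota(s))$ onto $G(s)$. ∎

*Proof of Theorem 3.1.* The implication (a) ⇒ (b) is immediate.

(b) ⇒ (c). In Theorem 2.1(i), choose for each constraint whether the slack or the multiplier is to vanish. This represents $\operatorname{Sol}(M(s),q(s),D)$ as the union of the $x$-projections of finitely many polyhedra
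$$Q_J(s)=\{(x,\mu):A_J(s)(x,\mu)\leqslant c_J(s)\}$$
with polynomial data. Partition $S$ into semialgebraic sets on which the list of nonempty $Q_J(s)$ is constant. If the list is empty, so is $G(s)$. Otherwise, following Balas [1], consider the system
$$x=\sum_Jx^J,\qquad A_J(s)(x^J,\mu^J)\leqslant\theta_Jc_J(s),\qquad\theta_J\geqslant0,\qquad\sum_J\theta_J=1,$$
where $J$ runs through the list.

Every solution of the variational inequality occurs as such an $x$. Conversely, every such $x$ is a convex combination of solutions plus a sum of recession directions of the projected polyhedra. The solution set is closed and convex, so it contains $x$. Lemma 2.1 now gives (c).

(c) ⇒ (a). By (2.1), $G(s)$ is defined on all of $S$ by the inequalities $1_Z(s)A_Z(s)y\leqslant1_Z(s)c_Z(s)$, taken over all pieces $Z$. Apply Lemmas 3.1 and 3.2. ∎

## 4. Problems with Bounded Feasible Sets

Multiplication by $1_Z$ required unbounded auxiliary variables. When $D$ is bounded, the pieces have to be joined in another way. The next theorem shows that the upper Lipschitz property is exactly what is needed.

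**Theorem 4.1.** *The following properties of $G$ are equivalent:*

(a) *$G$ has a bounded realization.*

(b) *Property* (b) *of Theorem* 3.1 *holds with a bounded set $D$.*

(c) *$G$ is piecewise rational, has nonempty compact values, and is upper Lipschitz at every point of $S$.*

(d) *$G$ has nonempty values, $G(S)$ is bounded, and $G(s)=\{y:A(s)y\leqslant c(s)\}$ for all $s\in S$, where the entries of $A$ and $c$ are lattice polynomials.*

For instance, (c) holds for every continuous piecewise polynomial function. The Pierce–Birkhoff problem (see [4]) concerns whether such a function is itself a lattice polynomial. Assertion (d) is an implicit representation in the same spirit, and its proof does not depend on that problem.

**Lemma 4.1.** *Let $\psi:S\to[0,\infty)$ and $Z\subset S$ be semialgebraic. Suppose that for every $z\in Z$ there is $\ell\geqslant0$ with*
$$\psi(s)\leqslant\ell\|s-z\|\quad\text{for all }s\in S.\tag{4.1}$$
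*Then there are finitely many pairs $(\alpha_j,\gamma_j)$ of nonnegative lattice polynomials such that $\alpha_j\psi\leqslant\gamma_j$ on $S$, and such that each $z\in Z$ satisfies $\alpha_j(z)>0=\gamma_j(z)$ for some $j$.*

*Proof.* We use induction on $e=\dim Z$, the case $Z=\emptyset$ being trivial. It suffices to find one pair which serves all points of a semialgebraic set $Z'\subset Z$ with $\dim(Z\setminus Z')<e$.

Let $X$ be the Zariski closure of $Z$. Choose generators $h_1,\dots,h_r$ of the ideal of all polynomials vanishing on $X$, and put $\gamma=\sum_i|h_i|$. Let $\ell(z)$ be the least constant in (4.1), and set $\ell=0$ on $X\setminus Z$. This function is semialgebraic.

Apply (S1) to $\ell$ and the partition $\{Z,X\setminus Z\}$. The members of dimension $e$ are open in $X$. Let $Z'$ consist of the points of $Z$ which lie in these members and outside the exceptional set in (S4). Then $\dim(Z\setminus Z')<e$.

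Fix $z\in Z'$. By (S4) and the implicit function theorem, there is $\kappa$ such that $\operatorname{dist}(s,X)\leqslant\kappa\gamma(s)$ for $s$ near $z$. A point $z'\in X$ nearest to $s$ satisfies $\|z'-z\|\leqslant2\|s-z\|$. Hence, for $s\in S$ close enough to $z$, we have $z'\in Z$ and $\ell(z')\leqslant\ell(z)+1$. Applying (4.1) at $z'$ gives
$$\psi(s)\leqslant(\ell(z)+1)\,\kappa\,\gamma(s).\tag{4.2}$$

Let $O$ be the set of points of $S$ near which $\psi$ is bounded by a constant multiple of $\gamma$. It is semialgebraic and open in $S$, and it contains $Z'$ by (4.2). By (S2), we can write
$$S\setminus O=\bigcup_i\bigcap_j\{g_{ij}\geqslant0\}$$
with finitely many polynomials $g_{ij}$. The lattice polynomial
$$\alpha_0=\prod_i\sum_j\big(|g_{ij}|-g_{ij}\big)$$
is positive on $O$ and vanishes on $S\setminus O$. (An empty product equals $1$.) After scaling, assume that $\alpha_0\leqslant1$ on $S$.

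On $O$, put $\rho=\psi/\gamma$ where $\gamma>0$, and $\rho=0$ elsewhere. By the definition of $O$, the function $\rho$ is locally bounded and $\psi=\rho\gamma$ on $O$. For $\tau\geqslant1$, the set $\{s\in S:\alpha_0(s)\geqslant1/\tau\}$ is a compact subset of $O$. So the supremum $\nu(\tau)$ of $\rho$ over this set is finite; we take it to be $0$ if the set is empty.

The function $\nu$ is semialgebraic and nondecreasing. By (S3), there are $\kappa'>0$ and an integer $N\geqslant1$ with $\nu(\tau)\leqslant\kappa'\tau^N$ for all $\tau\geqslant1$. Taking $\tau=1/\alpha_0(s)$, we get $\alpha_0^N\rho\leqslant\kappa'$ on $O$.

Put $\alpha=\alpha_0^N/\kappa'$. Then $\alpha\psi\leqslant\gamma$ on $O$, and also on $S\setminus O$, where $\alpha=0$. Finally, $\alpha>0=\gamma$ on $Z'$. ∎

*Proof of Theorem 4.1.* The implication (a) ⇒ (b) is immediate, and (d) ⇒ (a) follows from Lemmas 3.1 and 3.2.

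(b) ⇒ (c). By Theorems 3.1 and 2.1(ii), $G$ is piecewise rational with nonempty compact values. Fix $s^0\in S$. Each $x\in\operatorname{Sol}(M(s),q(s),D)$ belongs to $\operatorname{Sol}(M(s^0),q',D)$, where
$$q'=q(s)+\big(M(s)-M(s^0)\big)x.$$
Since $D$ is bounded, $\|q'-q(s^0)\|\leqslant\kappa\|s-s^0\|$ with $\kappa$ independent of $x$ and $s$. Now apply Theorem 2.1(iii).

(c) ⇒ (d). The multifunction $G$ is locally bounded and $S$ is compact, so $G(S)$ is bounded. Fix a piece $Z$ and one inequality of (2.1), written as $h(s,y)\leqslant0$. Put
$$\psi(s)=\max_{y\in G(s)}\max\{h(s,y),0\},\qquad s\in S.$$
This function is bounded and semialgebraic.

Let $z\in Z$. For $s$ near $z$ and $y\in G(s)$, there is $y'\in G(z)$ with $\|y-y'\|\leqslant\ell\|s-z\|$. As $h$ is Lipschitz on bounded sets,
$$h(s,y)\leqslant h(s,y)-h(z,y')\leqslant\kappa\|s-z\|.$$
Because $\psi$ is bounded, (4.1) follows on all of $S$ with a larger constant.

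Lemma 4.1 supplies finitely many inequalities
$$\alpha_j(s)h(s,y)\leqslant\gamma_j(s).\tag{4.3}$$
They are linear inequalities in $y$ whose coefficients are lattice polynomials. They hold whenever $s\in S$ and $y\in G(s)$. For $s\in Z$, one of them is equivalent to $h(s,y)\leqslant0$. Collecting (4.3) over all pieces and all their inequalities, we obtain a system which defines $G(s)$ for every $s\in S$. ∎

*Example 4.1.* Continuity cannot replace the upper Lipschitz property. On $S=[0,1]^2$ let
$$g(s)=\min\{s_1/s_2,\ s_2^2/s_1\}\ \text{ if }s_1s_2>0,\qquad g(s)=0\ \text{ otherwise}.$$
This function is piecewise rational and continuous; at the origin, use $g(s)\leqslant\sqrt{s_2}$. However, $g(\tau^3,\tau^2)=\tau$, so $g$ is not upper Lipschitz at the origin. It has a realization, but no bounded one.

A *monotone affine vector variational inequality* with $k$ criteria is given by $k$ affine operators $x\mapsto M_ix+q_i$ which are monotone on $D$. Its basic multifunction is $s\mapsto\operatorname{Sol}(\sum_is_iM_i,\sum_is_iq_i,D)$, defined on the standard simplex of $\mathbb R^k$. The image of this multifunction is the weak Pareto solution set [7, 22]. For this class we get a description on the whole simplex, with the number of criteria prescribed.

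**Corollary 4.1.** *Let $S$ be the standard simplex of $\mathbb R^k$. The linear images of basic multifunctions of monotone affine vector variational inequalities with $k$ criteria are exactly the piecewise rational multifunctions on $S$. For bounded $D$, they are exactly those satisfying Theorem* 4.1(c). *In both cases skew-symmetric matrices $M_i$ suffice.*

*Proof.* Necessity is the implication (b) ⇒ (c) of Theorems 3.1 and 4.1. For sufficiency, take a realization and put $M_i=M(\iota(e^i))$ and $q_i=q(\iota(e^i))$, where $e^1,\dots,e^k$ are the vertices of $S$. ∎

## 5. Images of Line Segments

We call $Y\subset\mathbb R^p$ *rationally swept* if it is a finite union of sets
$$\bigcup_{t\in I}\{y:A(t)y\leqslant c(t)\},$$
where $I\subset\mathbb R$ is a bounded interval and $A,c$ have polynomial entries.

A *rational map of degree at most $\delta$* on an interval is a quotient of a polynomial vector by a polynomial without zeros on that interval, all degrees being at most $\delta$. The image of a compact interval under such a map is an *arc of degree at most $\delta$*.

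**Theorem 5.1.** (i) *A multifunction on $[0,1]$ has a bounded realization if and only if it is piecewise rational and usc, with nonempty compact values.*

(ii) *A nonempty set $Y\subset\mathbb R^p$ equals $\pi(F(L))$ for some problem* (P), *line segment $L\subset\operatorname{dom}F$, and linear map $\pi$ if and only if it is rationally swept.*

(iii) *Such a representation exists with bounded $D$ if and only if $Y$ is also compact and connected.*

For curves, the number of criteria can be determined exactly. It does not depend on the number of pieces or on $p$.

**Theorem 5.2.** *Let $m\geqslant2$.*

(i) *A map $g:[0,1]\to\mathbb R^p$ has a bounded realization with $m$ criteria if and only if it is continuous and $[0,1]$ is a finite union of intervals on which $g$ is rational of degree at most $m-1$.*

(ii) *A compact connected semialgebraic set $Y$ of dimension one equals $\pi(F(L))$ for some problem with $m$ criteria and bounded $D$, line segment $L\subset\Lambda$, and linear map $\pi$ if and only if it is a finite union of arcs of degree at most $m-1$.*

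Take $g(t)=(t,t^2)$. Linear maps preserve connectedness by line segments, so the corresponding set $F(L)$ does not have this property. Thus Conjecture 2 of [10] fails even for bounded feasible sets, for every $m\geqslant3$.

We need two lemmas.

**Lemma 5.1.** *Let $G$ be piecewise rational on $[0,1]$ with bounded image. Then $[0,1]$ splits into finitely many points and open intervals, on each of which either $G$ is empty or*
$$G(t)=\operatorname{co}\{v^1(t),\dots,v^N(t)\},$$
*where the $v^j$ are rational maps without poles on the closure of that piece.*

*Proof.* Each vertex of $G(t)$ solves a nonsingular square subsystem of (2.1), taken with equalities. That solution is rational in $t$. The set of $t$ for which a given subsystem is nonsingular and yields a point of $G(t)$ is a finite union of intervals. Take a common refinement. A bounded rational function on an interval has no poles at the endpoints. ∎

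**Lemma 5.2.** *Let $D$ be bounded, $\lambda:[0,1]\to\Lambda$ affine, and $\pi$ linear. There are finitely many pairs $(P,Q)$, consisting of a polynomial vector and a polynomial of degrees at most $m-1$, with the following property. Whenever $\pi(F(\lambda(t)))$ is a single point $y$, one of the pairs satisfies $Q(t)\neq0$ and $y=P(t)/Q(t)$.*

*Proof.* Write $D=\operatorname{co}\{z^1,\dots,z^N\}$ and put $\Omega_{jl}=\omega_{\lambda(t)}(z^l,z^j)$. The matrix $\Omega$ is skew-symmetric and affine in $t$. A convex combination $\sum_l\xi_lz^l$ lies in $F(\lambda(t))$ exactly when $\Omega\xi\geqslant0$.

Fix $t$ and $y$ as in the statement. Take $\xi$ from Theorem 2.2, normalized by $\sum_l\xi_l=1$, and let $J$ be its support. As $\xi^T\Omega\xi=0$, the vector $\Omega\xi$ vanishes on $J$. It is positive outside $J$.

Let $\eta\in\ker\Omega_{JJ}$, extended by zeros. For small $|\varepsilon|$, both $\xi+\varepsilon\eta$ and $\Omega(\xi+\varepsilon\eta)$ are nonnegative. After normalization, $\xi+\varepsilon\eta$ gives a point of $F(\lambda(t))$. Therefore
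$$\sum_l\eta_l\,\pi z^l=\Big(\sum_l\eta_l\Big)y.\tag{5.1}$$

The alternating form with matrix $\Omega_{JJ}$ is the pullback of an alternating form on $\mathbb R^{2m}$ under the map
$$T\eta=\sum_{l\in J}\eta_l\big(a_i(z^l),b_i(z^l)\big)_{i=1}^m.$$
Since the denominators are positive, $T\xi\neq0$. This vector lies in the kernel of the form restricted to the image of $T$. So the rank $2r$ of $\Omega_{JJ}$ is less than $2m$, that is, $r\leqslant m-1$.

Choose $I\subset J$ with $|I|=2r$ and $\Omega_{II}$ nonsingular. For $j\in J\setminus I$, the signed Pfaffians of order $2r$ of the principal submatrix indexed by $I\cup\{j\}$ form a null vector $\eta^j$ of that submatrix. Its $j$-th entry is nonzero. The rows indexed by $I$ span the row space of $\Omega_{JJ}$, so the vectors $\eta^j$ form a basis of $\ker\Omega_{JJ}$.

As $\xi$ lies in this kernel, some $\eta^j$ has a nonzero sum of coordinates. Its entries are the values at $t$ of polynomials of degree at most $r$, which depend only on $I$ and $j$. Substitution in (5.1) completes the proof. ∎

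*Proof of Theorem 5.1.* (i) Necessity follows from Theorem 4.1. For sufficiency, note that $G$ has a bounded image and a closed graph. Fix $t_0\in[0,1]$. On each side of $t_0$, Lemma 5.1 represents $G(t)$ locally as the convex hull of points $v^j(t)$ which are Lipschitz in $t$ up to $t_0$. Closedness of the graph gives $v^j(t_0)\in G(t_0)$. Hence $G$ is upper Lipschitz at $t_0$, and Theorem 4.1 applies.

(ii) Necessity follows from Theorem 3.1. Conversely, affine changes of parameter turn the intervals defining $Y$ into disjoint subintervals of $[0,1]$. Define $G$ on them by the given systems, and let $G$ be a fixed point of $Y$ at all parameters where no nonempty value has been assigned. Then $G$ is piecewise rational with nonempty values, and $G([0,1])=Y$. Apply Theorem 3.1.

(iii) A usc multifunction with nonempty compact convex values maps a line segment onto a compact connected set (see [20]). This proves necessity.

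Conversely, apply Lemma 5.1 to the multifunction constructed in (ii). Since $Y$ is closed, we can write $Y=Y_1\cup\dots\cup Y_N$. Here $Y_j=G_j([0,1])$, and $G_j(t)$ is the convex hull of the values of finitely many rational maps without poles on $[0,1]$. The sets $Y_j$ are compact and $Y$ is connected. So there is a finite sequence, containing every $Y_j$, in which consecutive sets meet.

We move a polytope along this sequence. At $Y_j$, let the parameter of $G_j$ travel piecewise affinely through all of $[0,1]$. Let it stop at a value for which the polytope contains a point $y$ of the next set $Y_{j'}$. Shrink the polytope homothetically to $y$. Then expand it homothetically from $y$ to a value of $G_{j'}$ containing $y$, and continue.

The resulting multifunction is usc, has nonempty compact values, and has image $Y$. It is piecewise rational by Lemma 2.1, applied to the systems expressing convex combinations. Now use (i). ∎

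*Proof of Theorem 5.2.* (i) A map with a bounded realization is continuous and semialgebraic by Theorem 4.1. Necessity therefore follows from Lemma 5.2. We prove sufficiency in three steps. The second adapts the convex lifting device of inverse parametric programming [6, 15].

*Step 1: a piecewise linear description.* Let $0=t_0<t_1<\dots$ be the endpoints of the pieces. Since $g$ is bounded, cancelling common factors leaves denominators without zeros on the closed pieces. Multiply the numerator and denominator on each piece by a suitable constant. We obtain a continuous map
$$\hat g=(g_0,\,g_0g),\qquad g_0>0,$$
which is piecewise polynomial of degree at most $m-1$.

Choose distinct nonzero numbers $c_i$ with $\sum_ic_i=0$ and $|c_i|<1/m$. Put
$$\lambda_i(t)=\frac1m+c_it,\qquad\beta_i(t)=\prod_{j\neq i}\lambda_j(t)\qquad(i=1,\dots,m).$$
Evaluation at the zeros of the $\lambda_i$ shows that the $\beta_i$ form a basis of the polynomials of degree at most $m-1$.

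Let $\varphi$ be a component of $\hat g$, equal to the polynomial $\varphi_j$ on $[t_{j-1},t_j]$. Put $\eta_j(t)=\kappa\max\{t-t_j,0\}$. Since $\varphi_{j+1}-\varphi_j$ vanishes at $t_j$, for large $\kappa$ we have on $[0,1]$
$$\varphi=\varphi_1+\sum_j\max\big\{-\eta_j,\ \min\{\varphi_{j+1}-\varphi_j,\ \eta_j\}\big\},$$
the sum being taken over the interior endpoints. Consequently $\hat g(t)=\Psi(\beta(t))$, where the components of $\Psi=(\Psi_0,\Psi'):\mathbb R^m\to\mathbb R\times\mathbb R^p$ are built from linear forms by sums, maxima, and minima.

For small $\varepsilon>0$, the curve $\beta([0,1])$ lies in the cone
$$K=\Big\{u\in\mathbb R^m_+:u_i\geqslant\varepsilon\sum_ju_j\ \text{ for all }i\Big\},$$
and replacing $\Psi_0(u)$ by $\max\{\Psi_0(u),\varepsilon\sum_ju_j\}$ does not alter $\Psi$ on the curve. We may therefore assume that $\Psi_0>0$ on $K\setminus\{0\}$.

*Step 2: the problem.* There are linear forms $l_1,\dots,l_N$ such that $\Psi$ agrees with a linear map on each cone
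$$K_\sigma=\{u\in K:\sigma_jl_j(u)\geqslant0\ \text{ for all }j\},\qquad\sigma\in\{-1,1\}^N.$$
To get them, include at each maximum or minimum all differences of the linear pieces being compared. Put $h=\sum_j|l_j|$ and $\tau^\sigma=\sum_j\sigma_jl_j$. On $K$ we have $h\geqslant\tau^\sigma$, with equality exactly on $K_\sigma$.

Choose nonzero vectors $u^1,\dots,u^r\in K$ which include generators of every $K_\sigma$. Let
$$D=\Big\{x=(\xi,v)\in\mathbb R^r_+\times[-R,R]^{m-1}:\sum_\nu\xi_\nu\Psi_0(u^\nu)=1\Big\}.$$
Define the denominators $b=(b_1,\dots,b_m)$, the map $\pi$, and the numerators by
$$b(x)=\sum_\nu\xi_\nu u^\nu,\qquad\pi x=\sum_\nu\xi_\nu\Psi'(u^\nu),$$
$$a_i(x)=v_i\quad(i<m),\qquad a_m(x)=\sum_\nu\xi_\nu h(u^\nu)-\sum_{i<m}v_i.$$
The set $D$ is a polytope on which all $b_i$ are positive. The bounded set $b(D)$ does not depend on $R$. We choose $R$ larger than all the numbers $|\tau^\sigma_i|\max_Db_i$, where the $\tau^\sigma_i$ are the coefficients of $\tau^\sigma$.

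*Step 3: the solutions.* Fix $t$, write $\lambda=\lambda(t)$, and choose $\sigma$ with $\beta(t)\in K_\sigma$. Write
$$\beta(t)/g_0(t)=\sum_\nu\xi^*_\nu u^\nu,\qquad\xi^*\geqslant0,$$
using only vectors $u^\nu\in K_\sigma$. Put $v_i^*=\tau^\sigma_i\beta_i(t)/g_0(t)$ for $i<m$. Linearity of $\Psi_0$ on $K_\sigma$ gives $\sum_\nu\xi^*_\nu\Psi_0(u^\nu)=1$. Hence $|v_i^*|<R$ and $x^*=(\xi^*,v^*)\in D$.

We have $a_i(x^*)=\tau^\sigma_ib_i(x^*)$ for all $i$, including $i=m$. Moreover, the products $\lambda_ib_i(x^*)$ have a common value $c>0$. So, for every $x=(\xi,v)\in D$,
$$\omega_\lambda(x^*,x)=c\sum_i\big(a_i(x)-\tau^\sigma_ib_i(x)\big)=c\sum_\nu\xi_\nu\,(h-\tau^\sigma)(u^\nu)\geqslant0.\tag{5.2}$$
Thus $x^*\in F(\lambda)$.

Now let $x$ be any point of $F(\lambda)$. Skew symmetry gives $\omega_\lambda(x^*,x)=\omega_\lambda(x,x^*)=0$. By (5.2), $\xi_\nu>0$ only if $u^\nu\in K_\sigma$. Consequently
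$$(1,\pi x)=\Psi(b(x)).$$
Furthermore, $x^*$ minimizes the affine function $\omega_\lambda(x,\cdot)$ on $D$. Since $|v_i^*|<R$, the coefficient of $v_i$ in this function vanishes. That is, $\lambda_ib_i(x)=\lambda_mb_m(x)$ for all $i<m$.

It follows that $b(x)$ is a positive multiple of $\beta(t)$. As $\Psi$ is positively homogeneous, $(1,\pi x)$ is a multiple of $\hat g(t)$. Hence $\pi x=g(t)$.

(ii) A connected finite union of arcs of degree at most $m-1$ can be traversed by a map of the kind described in (i). This proves sufficiency.

Conversely, let $Y=\pi(F(L))$. The Zariski closure of $Y$ has dimension one, so it contains only finitely many lines. Every value $\pi(F(\lambda))$, $\lambda\in L$, with more than one point is a segment of one of these lines. Each of the lines meets $Y$ in finitely many closed segments and points, and these are arcs of degree at most $1$.

By Lemma 5.2, the one-point values form finitely many images of intervals under rational maps of degree at most $m-1$. Since $Y$ is compact, these maps extend to the closed intervals after cancellation, with values in $Y$. ∎

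By Corollary 4.1 and the same constructions, the sets in Theorem 5.1(ii) are also exactly the nonempty linear images of weak Pareto solution sets of bicriteria monotone affine vector variational inequalities. The sets in (iii) correspond to bounded $D$.

## 6. Decomposition of the Domain

The proposal in [10, Sec. 5] includes the claim that $\operatorname{dom}F$ is a union of at most $m$ sets on which $F$ is usc. We decide this claim for $F$ itself, without taking sections or linear images. No connectedness is required of the sets. Say that two subsets of $\mathbb R^n$ *agree at infinity* if their symmetric difference is bounded.

**Theorem 6.1.** *For problem* (P), *the following assertions are equivalent:*

(a) *$\operatorname{dom}F$ is a countable union of sets on each of which the restriction of $F$ is usc.*

(b) *The values of $F$ fall into finitely many classes under agreement at infinity.*

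(c) *$\operatorname{dom}F$ is a union of at most $m$ semialgebraic sets on each of which the restriction of $F$ is usc.*

*Proof.* (a) ⇒ (b). Let $Z$ be one of the sets and let $\lambda^0\in Z$. We claim that $F(\lambda)\setminus F(\lambda^0)$ is bounded for all $\lambda\in Z$ near $\lambda^0$. Otherwise there are $\lambda^j\to\lambda^0$ in $Z$ and $x^j\in F(\lambda^j)\setminus F(\lambda^0)$ with $\|x^j\|\to\infty$. The open set $\mathbb R^n\setminus\{x^1,x^2,\dots\}$ then contradicts upper semicontinuity.

Assign to $\lambda^0$ a pair $(Z,U)$, where $U$ is a neighborhood with this property chosen from a fixed countable base. If two points receive the same pair, their values agree at infinity. So there are only countably many classes. Agreement of values at infinity is a semialgebraic relation on $\Lambda$, and (S5) gives (b).

(b) ⇒ (c). Choose one value $Q$ from each class. For $F(\lambda)$ in the class of $Q$, let $r(\lambda)$ be the supremum of the norm over the symmetric difference of $F(\lambda)$ and $Q$, or $0$ if these sets coincide. Apply (S1) to $r$ and to the partition of $\operatorname{dom}F$ given by the classes.

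Let $\lambda^0$ belong to a member of the refinement. For $\lambda$ near $\lambda^0$ in that member, $r(\lambda)$ is bounded by some $R$. Hence
$$F(\lambda)\subset F(\lambda^0)\cup\big(F(\lambda)\cap RB\big).$$
Since the graph of $F$ is closed and $RB$ is compact, $F$ is usc on the member.

For $e=0,\dots,m-1$, let $Z_e$ be the union of the members of dimension $e$. Each of these members is open in $Z_e$, so the restriction of $F$ to $Z_e$ is usc.

The implication (c) ⇒ (a) is trivial. ∎

*Example 6.1.* The assertions can fail for $m=2$. Add to the problem in [10, Sec. 4] a variable $x_3\geqslant0$ which does not occur in the criteria. By formula (4.1) of that paper,
$$F(\lambda)=\Big\{\Big(\frac{2-3\lambda_1}{2\lambda_1-1},\,2\Big)\Big\}\times[0,\infty)\qquad\text{for }\ \frac12<\lambda_1<\frac23.$$
No two of these half-lines agree at infinity. So the decomposition proposed in [10] need not exist, even with countably many sets.

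*Example 6.2.* The number $m$ in (c) is sharp for every $m\geqslant2$. On $D=[0,1]^{m-1}\times[1,\infty)$ take the criteria
$$x_1/x_m,\ \dots,\ x_{m-1}/x_m,\ \ -(x_1+\dots+x_{m-1}).$$
The vector $M(\lambda)x+q(\lambda)$ has coordinates $\lambda_ix_m-\lambda_m$ for $i<m$, and last coordinate $-\sum_{i<m}\lambda_ix_i$. At a solution the last coordinate is nonnegative, so $\lambda_ix_i=0$ for all $i<m$.

Define $y(\lambda)\in\{0,1\}^{m-1}$ by letting $y_i(\lambda)=1$ exactly when $\lambda_i=0$. For $\lambda_m>0$ we obtain
$$F(\lambda)=\{y(\lambda)\}\times\Big[\max_{i\leqslant m,\ \lambda_i>0}\frac{\lambda_m}{\lambda_i},\ \infty\Big).$$
For $\lambda_m=0$, the set $F(\lambda)$ is a face of $D$. Hence (b) holds.

Suppose that $\Lambda$ is covered by sets on which $F$ is usc. On each of them, $y$ is locally constant where $\lambda_m>0$. Let $\lambda^0=(0,\dots,0,1)$ belong to the set $Z_0$. Choose an open neighborhood $U_0\subset\{\lambda_m>0\}$ of $\lambda^0$ such that $y$ is constant on $Z_0\cap U_0$.

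For $j=1,\dots,m-1$, choose in turn a point $\lambda^j\in U_{j-1}$ with support $\{1,\dots,j,m\}$, a set $Z_j$ containing it, and an open neighborhood $U_j\subset U_{j-1}$ of $\lambda^j$ such that $y$ is constant on $Z_j\cap U_j$. The vectors $y(\lambda^j)$ are distinct, so $\lambda^j\notin Z_i$ for $i<j$. The cover therefore has at least $m$ members.

## 7. Concluding Remarks

Up to linear images, the sections of basic multifunctions of LFVO problems are as general as the solution maps of monotone affine variational inequalities with polynomial data on a fixed polyhedron. This remains true when the feasible sets on both sides are bounded. Theorems 3.1 and 4.1 describe the two classes intrinsically.

Both operations in Definition 2.2 are needed. The sets $\{\lambda:x\in F(\lambda)\}$ are convex, so along a line segment $F$ itself cannot leave a point and later return to it. Also, for bounded $D$ the set $F(\Lambda)$ is connected by line segments [3]. Hence a parabolic arc is never a linear image of the whole of $E^w(\mathrm P)$ in that case. Our results do not classify the entire solution sets of LFVO problems or estimate the numbers of their components.

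The general constructions may use many criteria, and Theorem 5.2 gives the least number only for curves.

*Question.* What is the least number of criteria needed to realize a given multivalued $G$, or a given map of several parameters?

## References

1. E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, *Discrete Appl. Math.* **89** (1998) 3–44.
2. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
3. E. U. Choo and D. R. Atkins, Connectedness in multiple linear fractional programming, *Management Science* **29** (1983) 250–255.
4. C. N. Delzell, On the Pierce–Birkhoff conjecture over ordered fields, *Rocky Mountain J. Math.* **19** (1989) 651–668.
5. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
6. A. B. Hempel, P. J. Goulart, and J. Lygeros, Inverse parametric optimization with an application to hybrid system control, *IEEE Trans. Automat. Control* **60** (2015) 1064–1069.
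7. V. T. Hieu, *Numbers of the connected components of the solution sets of monotone affine vector variational inequalities*, arXiv:1803.00198, 2018.
8. V. T. Hieu, *A connectedness result for convex polynomial multi-objective optimization without boundedness*, arXiv:2610.01029, 2026.
9. V. T. Hieu, E. A. S. Köbis, M. A. Köbis, and P. H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: Application to vector optimization, *J. Global Optim.* **91** (2025) 217–234.
10. T. N. Hoa, T. D. Phuong, and N. D. Yen, On the parametric affine variational inequality approach to linear fractional vector optimization problems, *Vietnam J. Math.* **33** (2005) 477–489.
11. N. T. T. Huong, J.-C. Yao, and N. D. Yen, Connectedness structure of the solution sets of vector variational inequalities, *Optimization* **66** (2017) 889–901.
12. G. M. Lee, N. N. Tam, and N. D. Yen, *Quadratic Programming and Affine Variational Inequalities: A Qualitative Study*, Springer, 2005.
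13. Y. J. Levy, Projections and functions of Nash equilibria, *Internat. J. Game Theory* **45** (2016) 435–459.
14. C. Malivert, *Multicriteria fractional programming*, Proceedings of the Catalan Days on Applied Mathematics, Presses Universitaires de Perpignan, 1995, pp. 189–198.
15. N. A. Nguyen, S. Olaru, P. Rodriguez-Ayerbe, M. Hovd, and I. Necoara, Constructive solution of inverse parametric linear/quadratic programming problems, *J. Optim. Theory Appl.* **172** (2017) 623–648.
16. S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Study* **14** (1981) 206–214.
17. L. S. Shapley and R. N. Snow, *Basic solutions of discrete games*, In: Contributions to the Theory of Games I, Princeton University Press, 1950, pp. 27–35.
18. A. W. Tucker, *Dual systems of homogeneous linear relations*, In: Linear Inequalities and Related Systems, Princeton University Press, 1956, pp. 3–18.
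19. G. Vigeral and Y. Viossat, Semi-algebraic sets and equilibria of binary games, *Oper. Res. Lett.* **44** (2016) 19–24.
20. A. R. Warburton, Quasiconcave vector maximization: Connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.* **40** (1983) 537–557.
21. N. D. Yen and T. D. Phuong, *Connectedness and stability of the solution sets in linear fractional vector optimization problems*, In: Vector Variational Inequalities and Vector Equilibria, F. Giannessi (Ed.), Kluwer, 2000, pp. 479–489.
22. N. D. Yen and J.-C. Yao, Monotone affine vector variational inequalities, *Optimization* **60** (2011) 53–68.
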